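\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[A volume argument for the $\infty$-Wasserstein rate]
{A volume argument for the rate of convergence of empirical measures in
$\infty$-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Liu and Lu bounded the $\infty$-Wasserstein distance between a
distribution on an interval and its empirical measure, allowing the density to
be unbounded and to have finitely many zeros of finite order. We give a short
proof of their results from first principles. Its only probabilistic estimate
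comes from comparing volumes in two cubes, and no concentration inequality is
quoted. The proof needs no upper bound on the density, and it reduces the
exceptional probability from $O(1/\log n)$ to $2/n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\nu$ be a probability measure on $D=(0,1)$ with density $\rho$, and let
$X_1,\dots,X_n$ be independent samples from $\nu$. Their empirical measure is
\[
\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
We compare the two measures in the $\infty$-Wasserstein distance
\[
W_\infty(\nu,\nu_n)=\inf_{\pi}\ \operatorname*{ess\,sup}_{(x,y)\sim\pi}|x-y|,
\]
where $\pi$ ranges over the couplings of $\nu$ and $\nu_n$. This note gives a
simple, self-contained proof of the bounds on this distance due to Liu, Liu and
Lu \cite{LLL}.

\subsection{Motivation and Related Work}

Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} estimated $W_\infty(\nu,\nu_n)$ on
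domains of $\R^d$ for densities bounded away from zero and infinity. Both
restrictions were relaxed in dimension one in \cite{LLL}. The main result
there, Theorem 1.2, treats densities with zeros. Its proof cuts the domain
along the level sets of $\rho$, corrects the masses with two auxiliary measures,
and runs the dyadic construction of \cite{GTS} on the pieces. It uses the
inequalities of Chebyshev, Chernoff and Bernstein, and the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW}.

For densities bounded below, \cite[Theorem 1.1]{LLL} takes a quicker route,
credited there to Wiesel: transport monotonically and apply the DKW inequality.
See also Ob\l\'oj and Wiesel \cite[Section 2.4 and Lemma 3.2]{OW}. Passing from
uniform samples to general ones through the modulus of continuity of the
quantile function is likewise a familiar device \cite{BL,CMM}, and we use it
here.

That route leaves all the probabilistic work inside the DKW inequality.
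Massart's proof of its sharp form \cite{Massart} is long. Reeve \cite{Reeve}
found a much shorter one, which combines a continuous-time reverse martingale,
Doob's inequality and the existence of a saddle point. Le Boudec \cite{LeB} has
recently given a further elementary proof.

\subsection{Main Results}

The first statement is \cite[Theorem 1.1]{LLL}.

\begin{theorem}\label{thm:positive}
If $\rho\ge\lambda>0$ on $D$, then for all $n\ge1$ and $t>0$,
\[
\PP\Big(W_\infty(\nu,\nu_n)\ge\frac t\lambda\Big)\le2e^{-2nt^2}.
\]
Hence, for $M>1$, we have
$W_\infty(\nu,\nu_n)\le\lambda^{-1}\big(\log(2M)/(2n)\big)^{1/2}$ with
probability at least $1-1/M$.
\end{theorem}

Next we let the density vanish.

\begin{theorem}\label{thm:zeros}
Let $x_1,\dots,x_N\in[0,1]$ be distinct, let
$k_i,\underline C_i,\Delta_i,\lambda$ be positive numbers, and put
$B_i=(x_i-\Delta_i,x_i+\Delta_i)\cap D$. Suppose that
\begin{align}
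\rho(x)&\ge\underline C_i|x-x_i|^{k_i}
   &&\text{for }x\in B_i,\quad i=1,\dots,N,\label{eq:near}\\
\rho(x)&\ge\lambda
   &&\text{for }x\in D\setminus\textstyle\bigcup_iB_i.\label{eq:far}
\end{align}
Write $k=\max_ik_i$ and $c=\min_i\underline C_i$. Then there is $t_0>0$ such
that for all $n\ge1$ and $0<t\le t_0$,
\[
\PP\Big(W_\infty(\nu,\nu_n)>3\,(t/c)^{\frac1{k+1}}\Big)\le2e^{-nt^2}.
\]
\end{theorem}

Both proofs follow the same plan. We cut $D$ into $n$ consecutive intervals of
mass $1/n$ and send the $j$th interval to the $j$th smallest sample. After a
change of variables, the sample is a uniform point of the unit cube. The
samples for which this map moves some point far to the left fall into disjoint
sets. When the cube is enlarged slightly, each of these sets grows by a much
larger factor than the cube does. They still fit inside it, so their original
volume was small.

The following consequence contains both Theorem 1.2 and Corollary 1.1 of
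\cite{LLL}.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem \ref{thm:zeros}, let $C=3c^{-1/(k+1)}$. For
all sufficiently large $n$, with probability at least $1-2/n$,
\[
W_\infty(\nu,\nu_n)\le C\max_i\Big(\frac{\log n}{n}\Big)^{\frac1{2(k_i+1)}}.
\]
\end{corollary}

As in \cite[Theorem 1.2]{LLL}, the constant $C$ depends only on the $k_i$ and
$\underline C_i$. That theorem has exceptional probability $O(1/\log n)$. It
also assumes that $\rho$ is bounded, that
$\rho(x)\le\overline C_i|x-x_i|^{k_i}$ on $B_i$, and that the $k_i$ are
integers.

\begin{rem}
Condition \eqref{eq:far} is implicit in \cite{LLL}. It is used in Step 1 of
the proof of their Theorem 1.2, where it is taken to follow from the $x_i$ being
the only zeros. The theorem has to be read with this condition. Indeed, let
$\rho$ be proportional to $x^4|x-\frac12|$, whose only zero in $D$ has order
one. Then $\nu((0,n^{-1/5}))=O(1/n)$, so with probability bounded away from
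zero this interval contains no sample. In that event
$W_\infty(\nu,\nu_n)\ge n^{-1/5}$, which is not $O((\log n/n)^{1/4})$. Theorem
\ref{thm:zeros} covers this density once the endpoint $0$ is listed among the
$x_i$.
\end{rem}

\subsection{Discussion}

The whole proof of the main result consists of Lemmas \ref{lem:sort} and
\ref{lem:volume} and the two steps in Section \ref{sec:zeros}. It uses no
auxiliary measures, multiscale decomposition or martingale theory. It does not
pass through the sharp DKW inequality, and no parameter has to be optimized.
Theorem \ref{thm:positive} does need Massart's constant, and we obtain it from
one further calculus lemma.

The closest earlier argument is Reeve's. The ratio $(1+a/u)^j/(1+a)^n$ behind
Lemma \ref{lem:volume} is the value of his martingale \cite[Lemma 1]{Reeve},
and his saddle point argument uses a concavity property related to the
convexity in Lemma \ref{lem:sharp}. Splitting an event according to an extreme
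crossing is classical, both for maximal inequalities and for the
Kolmogorov--Smirnov statistic \cite{BT}. The last step of Lemma \ref{lem:sharp}
is Hoeffding's computation \cite{Hoeffding}. What we add is the reading of
Reeve's weights as ratios of volumes, and two explicit choices of $a$ that
remove the search for a saddle point. The text of \cite{LeB} was not available
to us, so we make no claim of priority over it for the resulting proof of the
DKW inequality.

Section \ref{sec:prelim} sets up the notation and proves the two lemmas.
Section \ref{sec:proofs} deduces the three results in the order stated.
Sections \ref{sec:zeros} and \ref{sec:rate} can be read without Section
\ref{sec:positive}.

\section{Preliminaries and notations}\label{sec:prelim}

\subsection{Notations}

We write $\vol$ for Lebesgue measure on $\R^n$, and
$y_{(1)}\le\dots\le y_{(n)}$ for the coordinates of $y\in\R^n$ in increasing
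order.

In both theorems $\rho>0$ almost everywhere. Thus $F(x)=\nu((0,x])$ is an
increasing homeomorphism of $D$ onto $(0,1)$, and it carries $\nu$ to Lebesgue
measure. Consequently $U=(F(X_1),\dots,F(X_n))$ is uniformly distributed in
$(0,1)^n$, and $U_{(j)}=F(X_{(j)})$. The Kolmogorov--Smirnov statistic is
$K_n=\max(K_n^+,K_n^-)$, where
\[
K_n^+=\max_{1\le j\le n}\Big(\frac jn-U_{(j)}\Big),\qquad
K_n^-=\max_{1\le j\le n}\Big(U_{(j)}-\frac{j-1}n\Big).
\]
Replacing every $U_i$ by $1-U_i$ exchanges $K_n^+$ and $K_n^-$, so they have
the same law.

\subsection{Useful lemmas}

The first lemma is the standard monotone coupling.

\begin{lemma}\label{lem:sort}
Let $r,t>0$. If every interval of length $r$ in $D$ has $\nu$-mass at least
$t$, then
\[
\PP\big(W_\infty(\nu,\nu_n)>r\big)\le\PP(K_n\ge t).
\]
\end{lemma}

\begin{proof}
Set $T(x)=X_{(j)}$ when $\frac{j-1}n<F(x)\le\frac jn$. Each of these $n$ sets
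has mass $1/n$, so $T$ carries $\nu$ to $\nu_n$. The interval between $x$ and
$T(x)$ has mass $|F(x)-U_{(j)}|\le K_n$. If $K_n<t$, its length is therefore
less than $r$ for every $x$, and so $W_\infty(\nu,\nu_n)\le r$.
\end{proof}

The second lemma is the comparison of volumes.

\begin{lemma}\label{lem:volume}
Let $a,b,t>0$ satisfy
\begin{equation}\label{eq:ab}
(u+t)\log\Big(1+\frac au\Big)\ge b\qquad\text{for all }u>0.
\end{equation}
Then $\PP(K_n\ge t)\le2(1+a)^ne^{-nb}$.
\end{lemma}

\begin{proof}
Put $u_j=j/n-t$ for $1\le j\le n$. For each $j$ with $u_j>0$, let $E_j$ be the
set of $y\in\R^n$ for which $j$ is the largest index with $y_{(j)}\le u_j$.
These sets are disjoint, and $K_n^+\ge t$ exactly when $U$ lies in one of them.

A point $y\in E_j$ has exactly $j$ coordinates in $(-\infty,u_j]$, because
$y_{(j+1)}>u_{j+1}>u_j$ if $j<n$. Moving these coordinates within
$(-\infty,u_j]$ does not change $y_{(j+1)},\dots,y_{(n)}$, so the point stays in
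$E_j$. Now enlarge the cube $(0,1)^n$ to $(-a,1)^n$. Each of these $j$
coordinates then ranges over an interval of length $u_j+a$ instead of $u_j$,
while the constraints on the other coordinates are unchanged. Applying Fubini's
theorem for each choice of the $j$ coordinates gives
\[
\vol\big(E_j\cap(-a,1)^n\big)
=\Big(1+\frac a{u_j}\Big)^{j}\vol\big(E_j\cap(0,1)^n\big)
\ge e^{nb}\,\PP(U\in E_j),
\]
where we used $j=n(u_j+t)$ and \eqref{eq:ab}. Summing over $j$ yields
$(1+a)^n\ge e^{nb}\,\PP(K_n^+\ge t)$. The same bound holds for $K_n^-$.
\end{proof}

\section{Convergence of empirical measure}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:positive}}\label{sec:positive}

The constant $2$ in the exponent comes from the following choice of $a$.

\begin{lemma}\label{lem:sharp}
For every $t>0$ there is $a>0$ such that \eqref{eq:ab} holds with
$b=\log(1+a)+2t^2$.
\end{lemma}

\begin{proof}
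Let $\phi(z)=z/(e^z-1)$ for $z>0$. Since $e^{-z}>1-z$ and $\tanh(z/2)<z/2$,
\[
\phi'(z)=\frac{e^z(1-z)-1}{(e^z-1)^2}<0,\qquad
\phi''(z)=\frac{e^z\big(z(e^z+1)-2(e^z-1)\big)}{(e^z-1)^3}>0.
\]
Take $a=-t/\phi'(4t)$. In the variable $z=\log(1+a/u)$, the left side of
\eqref{eq:ab} equals $a\phi(z)+tz$. This function is convex and its derivative
vanishes at $z=4t$. Its minimum is therefore $4tp+4t^2$, where
$p=a/(e^{4t}-1)$.

For $z\ge0$ let $H(z)=\log(1+p(e^z-1))$. Then $H(0)=0$, $H'(0)=p$ and
$H''=H'(1-H')\le\frac14$. By Taylor's formula,
$\log(1+a)=H(4t)\le4tp+2t^2$. Hence the minimum is at least $\log(1+a)+2t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $0<s<t$. Every interval of length $s/\lambda$ in $D$ has mass at least $s$.
Lemmas \ref{lem:sort}, \ref{lem:volume} and \ref{lem:sharp} give
\[
\PP\Big(W_\infty(\nu,\nu_n)\ge\frac t\lambda\Big)
\le\PP\Big(W_\infty(\nu,\nu_n)>\frac s\lambda\Big)
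\le\PP(K_n\ge s)\le2e^{-2ns^2}.
\]
Let $s\uparrow t$. For the second assertion take $t^2=\log(2M)/(2n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}\label{sec:zeros}

\begin{proof}
Put $h=(t/c)^{1/(k+1)}$. Choose $t_0\le\frac12$ so small that $t\le t_0$
implies $h\le1$, $ch^k\le\lambda$, and $5h\le|x_i-x_l|$ for all $i\ne l$.

\medskip
\textbf{\emph{Step 1:}} \emph{Every interval $I\subset D$ of length $3h$ has
mass at least $t$.} The interval $I$ meets at most one of the intervals
$(x_i-h,x_i+h)$. So the points of $I$ at distance at least $h$ from every $x_i$
form a set of Lebesgue measure at least $h$. On this set $\rho\ge ch^k$, by
\eqref{eq:near} and \eqref{eq:far}. Thus $\nu(I)\ge ch^{k+1}=t$.

\medskip
\textbf{\emph{Step 2:}} \emph{We have $\PP(K_n\ge t)\le2e^{-nt^2}$.} By the
convexity of $1/s$,
\[
\log\Big(1+\frac{2t}u\Big)=\int_u^{u+2t}\frac{ds}s\ge\frac{2t}{u+t},
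\]
so \eqref{eq:ab} holds with $a=b=2t$. Since $2t\le1$, we also have
$2t-\log(1+2t)=\int_0^{2t}\frac{s}{1+s}\,ds\ge t^2$. The claim follows from
Lemma \ref{lem:volume}.

\medskip
Lemma \ref{lem:sort} with $r=3h$ now gives the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{sec:rate}

\begin{proof}
For large $n$, Theorem \ref{thm:zeros} applies with $t=(\log n/n)^{1/2}$. Then
$2e^{-nt^2}=2/n$ and, because $\log n/n<1$,
\[
3\,(t/c)^{\frac1{k+1}}
=C\Big(\frac{\log n}n\Big)^{\frac1{2(k+1)}}
=C\max_i\Big(\frac{\log n}n\Big)^{\frac1{2(k_i+1)}}.\qedhere
\]
\end{proof}

\begin{rem}
A reader who wants only Corollary \ref{cor:rate} can shorten the proof further
by quoting Hoeffding's bound $\PP(S\ge n(u+t))\le e^{-2nt^2}$ for
$S\sim\mathrm{Bin}(n,u)$ \cite{Hoeffding}. The event $U_{(j)}\le u_j$ says that
at least $n(u_j+t)$ of the $U_i$ lie in $(0,u_j]$. A union bound therefore gives
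$\PP(K_n\ge t)\le2ne^{-2nt^2}$, which equals $2/n$ at $t=(\log n/n)^{1/2}$.
Step 1 and Lemma \ref{lem:sort} then finish the proof.

Lemma \ref{lem:volume} avoids both the quotation and the factor $n$. This is
what gives Theorem \ref{thm:positive}. It also removes the logarithm at a fixed
confidence level: for $M>1$ and large $n$, Theorem \ref{thm:zeros} with
$t^2=\log(2M)/n$ shows that
\[
W_\infty(\nu,\nu_n)\le C\Big(\frac{\log(2M)}n\Big)^{\frac1{2(k+1)}}
\]
with probability at least $1-1/M$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BT}
Z.~W. Birnbaum and F.~H. Tingey, \emph{One-sided confidence contours for
probability distribution functions}, Ann. Math. Statist. \textbf{22} (1951),
592--596.

\bibitem{BL}
S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order
statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc.
\textbf{261} (2019), no.~1259.

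\bibitem{CMM}
F.~Chazal, P.~Massart, and B.~Michel, \emph{Rates of convergence for robust
geometric inference}, arXiv:1505.07602 (2015).

\bibitem{DKW}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz, \emph{Asymptotic minimax character
of the sample distribution function and of the classical multinomial
estimator}, Ann. Math. Statist. \textbf{27} (1956), 642--669.

\bibitem{GTS}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev, \emph{On the rate of convergence of
empirical measures in $\infty$-transportation distance}, Canad. J. Math.
\textbf{67} (2015), 1358--1383.

\bibitem{Hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{LeB}
J.-Y. Le~Boudec, \emph{An elementary proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality}, arXiv:2607.04387 (2026).

\bibitem{LLL}
A.~Liu, J.-G. Liu, and Y.~Lu, \emph{On the rate of convergence of empirical
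measure in $\infty$-Wasserstein distance for unbounded density function},
Quart. Appl. Math. \textbf{77} (2019), 811--829. Numbering as in
arXiv:1807.08365.

\bibitem{Massart}
P.~Massart, \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality}, Ann. Probab. \textbf{18} (1990), 1269--1283.

\bibitem{OW}
J.~Ob\l\'oj and J.~Wiesel, \emph{Robust estimation of superhedging prices},
arXiv:1807.04211, version of April 2020.

\bibitem{Reeve}
H.~W.~J. Reeve, \emph{A short proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality}, arXiv:2403.16651 (2024).

\end{thebibliography}

\end{document}
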